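# Extragradient steps as symmetric generalized hybrid mappings: the sharp step size and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the extragradient step for a monotone equilibrium problem in a real Hilbert space is itself a symmetric generalized hybrid mapping. For variational inequalities with an $L$-Lipschitz operator and step size $\rho$, this is true for all problems if and only if $\rho L\le\sqrt2-1$. For bifunctions with Lipschitz-type constants $L_1\le L_2$, within the usual range of step sizes, the exact condition is $\rho[(3+2\sqrt2)L_1+L_2]\le1$. The exact condition for every underrelaxed step is also obtained. Conversely, we characterize symmetric generalized hybrid mappings as relaxed inexact resolvents of monotone Lipschitz-type bifunctions. Each of them differs from a nonexpansive mapping by at most a fixed fraction of its own displacement, and we find the best fraction.

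**Mathematics Subject Classification** 47H05 · 47H09 · 47H10 · 47J25 · 90C33

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $I$ is its identity mapping, $C\subset\mathbb H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem asks for a point of
$$Sol(C,f)=\{x\in C:\ f(x,w)\ge0,\ \forall w\in C\}.$$
The choice $f(x,w)=\langle Fx,w-x\rangle$ gives a variational inequality. The extragradient method of Korpelevich [10], in the form studied in [16], iterates the mapping $E:C\to C$ defined by
$$
\begin{cases}
y=\arg\min\{\rho f(x,w)+\frac12\|w-x\|^2:\ w\in C\},\\
Ex=\arg\min\{\rho f(y,w)+\frac12\|w-x\|^2:\ w\in C\}.
\end{cases}\tag{1.1}
$$

Let $D\subset \mathbb H$ be nonempty. Following Takahashi, Wong and Yao [22], a mapping $T:D\to\mathbb H$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid if, for all $x,x'\in D$,
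$$
\begin{aligned}
&\alpha\|Tx-Tx'\|^2+\beta\big(\|x-Tx'\|^2+\|x'-Tx\|^2\big)\\
&\qquad+\gamma\|x-x'\|^2+\delta\big(\|x-Tx\|^2+\|x'-Tx'\|^2\big)\le0 .
\end{aligned}\tag{1.2}
$$
We call $T$ an *SGH mapping* if (1.2) holds for some parameters satisfying the customary conditions
$$\alpha+2\beta+\gamma\ge0,\qquad \alpha+\beta>0,\qquad \delta\ge0.\tag{1.3}$$
Nonexpansive, nonspreading [9] and hybrid [21] mappings correspond to $(1,0,-1,0)$, $(2,-1,0,0)$ and $(3,-1,-1,0)$; see also [2]. An SGH mapping may be discontinuous. We write $Fix(T)$ for its set of fixed points.

In 2015, Dinh and Kim [6] gave strongly convergent algorithms for finding a point of $Sol(C,f)\cap Fix(T)$, where $T$ is an SGH mapping. They used the step (1.1) in place of the resolvent, which sends $x$ to the point $y\in C$ such that
$$f(y,w)+\frac1c\langle w-y,y-x\rangle\ge0,\quad\forall w\in C.\tag{1.4}$$
For monotone $f$ the resolvent is firmly nonexpansive [5], so it belongs to the same class as $T$. It is natural to ask whether its replacement does too: *is $E$ itself an SGH mapping?*

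The mapping $E$ is known to be quasi-nonexpansive when solutions exist; see [6, 16]. For monotone variational inequalities, Monteiro and Svaiter [12] showed that it is an inexact proximal step in the sense of Solodov and Svaiter [19]; see also [20]. On the other hand, Gorbunov, Loizou and Gidel [7, Theorem 3.2] proved in 2022 that $E$ and all its relaxations can fail to be nonexpansive, however small $\rho$ is. To our knowledge, the intermediate property (1.2) has not been examined for $E$.

In this paper, we prove that a monotone bifunction with Lipschitz-type constants $L_1,L_2$ satisfies
$$(\sqrt2+1)\|Ex-Ex'\|^2\le\|x-Ex'\|^2+\|x'-Ex\|^2+(\sqrt2-1)\|x-x'\|^2\tag{1.5}$$
for all $x,x'\in C$, provided that $\rho$ is in the range used in [6] and $\rho[(3+2\sqrt2)L_1+L_2]\le1$. For $L_1\le L_2$ this bound is exact: above it, $E$ can violate (1.2) for *every* choice of parameters obeying (1.3). For variational inequalities the exact bound is $\rho L\le\sqrt2-1$, and underrelaxation extends it precisely to $\rho L<1/\sqrt2$.

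We then turn the question around and show that every SGH mapping arises from solving (1.4) with a relative error, for some monotone Lipschitz-type bifunction. The same construction gives, for $T\ne I$, a nonexpansive $S:\mathbb H\to\mathbb H$ with
$$\|Sx-Tx\|\le\sqrt{-(\beta+\delta)/\alpha}\;\|x-Tx\|,\quad\forall x\in D,$$
where the constant is less than one. It also extends $T$ to an SGH mapping on $\mathbb H$. The closest earlier result we know is due to Aoyama [1], whose extension requires an attractive point and is quasi-nonexpansive.

Section 2 collects the assumptions and two lemmas. Section 3 proves (1.5), and Section 4 shows that the step size condition is sharp. Section 5 treats the converse.

## 2 Preliminaries

We shall use the following assumptions.

- $(B_1)$ $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- $(B_2)$ $f$ is monotone: $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
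- $(B_3)$ There are $L_1,L_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2 .$$
- $(B_4)$ $\rho>0$, $\rho L_1<\frac12$ and $\rho L_2\le\frac12$.

Condition $(B_3)$ is the Lipschitz-type condition of Mastroeni [13], and $(B_4)$ covers all step sizes allowed in [6, Algorithm 1]. For $t\in(0,1]$, put
$$E_t=(1-t)I+tE,\qquad \sigma=\sqrt{\frac{\rho L_1}{1-\rho L_2}}\in(0,1),\qquad \sigma_t=\frac{\sqrt2-\sqrt{2-2t+t^2}}{t}.$$
The number $\sigma_t$ is the only root of $ts^2-2\sqrt2\,s+2-t$ in $(0,1)$. Thus, for $s\in(0,1)$,
$$s\le\sigma_t\iff t(1-s^2)\le2(1-\sqrt2\,s).\tag{2.1}$$
We have $\sqrt2-1=\sigma_1\le\sigma_t<1/\sqrt2$, and $\sigma_t\to1/\sqrt2$ as $t\to0$. The inequality $\sigma\le\sigma_1$ is equivalent to $\rho[(3+2\sqrt2)L_1+L_2]\le1$.

**Definition 1.** Let $r>0$ and $\theta\in[0,1)$. A mapping $T:D\to\mathbb H$ is *of type $(r,\theta)$* if for all $x,x'\in D$, with $u=x-Tx$ and $u'=x'-Tx'$,
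$$\langle x-x',u-u'\rangle\ge r\big[\|u-u'\|^2-\theta(\|u\|^2+\|u'\|^2)\big].\tag{2.2}$$

In that case $(1-t)I+tT$ is of type $(r/t,\theta)$.

**Lemma 1.** *Let $T:D\to\mathbb H$.*

*(a) If $T\ne I$ satisfies (1.2) and (1.3), then $T$ is of type $(r,\theta)$ with*
$$r=\frac{\alpha}{2(\alpha+\beta)},\qquad\theta=-\frac{\beta+\delta}{\alpha},\qquad 2r(1-\theta)\ge1 .$$

*(b) If $T$ is of type $(r,\theta)$ and $2r(1-\theta)\ge1$, then $T$ is an SGH mapping with parameters $(2r,\ 1-2r,\ 2r-2,\ 2r(1-\theta)-1)$.*

*(c) If $T$ is an SGH mapping and $\langle u,u'\rangle\le0$, then $2\langle x-x',u-u'\rangle\ge\|u\|^2+\|u'\|^2$.*

**Proof.** Substituting $Tx=x-u$ and $Tx'=x'-u'$, the left side of (1.2) becomes
$$(\alpha+2\beta+\gamma)\|x-x'\|^2-2(\alpha+\beta)\langle x-x',u-u'\rangle+\alpha\|u-u'\|^2+(\beta+\delta)(\|u\|^2+\|u'\|^2).$$
This gives (b). In case (a), taking $x=x'\notin Fix(T)$ yields $\beta+\delta\le0$. Hence $\alpha>-\beta\ge\delta\ge0$, so $r>0$, $\theta\ge0$ and
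$$2r(1-\theta)=\frac{\alpha+\beta+\delta}{\alpha+\beta}\ge1.$$
Dropping the nonnegative first term of the expansion gives (2.2).

Assertion (c) is trivial for $T=I$. Otherwise it follows from (a), because the right side of (2.2) equals $r(1-\theta)(\|u\|^2+\|u'\|^2)-2r\langle u,u'\rangle$. $\square$

Call two triples $(a,v,\varepsilon)$ and $(a',v',\varepsilon')$ in $\mathbb H\times\mathbb H\times\mathbb R$ *compatible* if
$$\langle a-a',v-v'\rangle\ge-\varepsilon-\varepsilon'.$$
A set is compatible if any two of its elements, distinct or not, are compatible. This forces $\varepsilon\ge0$.

The next lemma is essentially known. It combines the minimal convex representations of Martínez-Legaz and Svaiter [11] with Minty's theorem [14]. We include a direct proof, using a minimization idea of Simons and Zălinescu [18].

**Lemma 2.** *Every nonempty compatible set is contained in a compatible set $M$ such that:*

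*(a) $\widehat M=\{(a,v,\varepsilon+\langle a,v\rangle):(a,v,\varepsilon)\in M\}$ is closed and convex;*

*(b) for each $m>0$ there is $A_m:\mathbb H\to\mathbb H$ with $(y-mA_my,\,A_my,\,0)\in M$ for all $y\in\mathbb H$. In particular,*
$$\langle y-y',A_my-A_my'\rangle\ge m\|A_my-A_my'\|^2,\quad\forall y,y'\in\mathbb H.\tag{2.3}$$

**Proof.** By Zorn's lemma, there is a maximal compatible set $M$ containing the given one. With $\tau=\varepsilon+\langle a,v\rangle$, compatibility reads
$$\tau+\tau'\ge\langle a,v'\rangle+\langle a',v\rangle .$$
This relation is affine and continuous in each triple separately, so it passes to the closed convex hull of $\widehat M$. Maximality gives (a).

The bijection $(a,v,\varepsilon)\mapsto(a-y,mv,m\varepsilon)$ and its inverse preserve compatibility. So in (b) we may assume $y=0$ and $m=1$. Compatibility with one fixed element bounds $\tau$ from below on $\widehat M$ by a continuous affine function of $(a,v)$. Hence the convex function $\tau+\frac12\|a\|^2+\frac12\|v\|^2$ has bounded sublevel sets in $\widehat M$, and it attains its minimum there at some $(a_0,v_0,\tau_0)$. The optimality condition is
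$$\tau-\tau_0+\langle a_0,a-a_0\rangle+\langle v_0,v-v_0\rangle\ge0 .$$
With $\varepsilon_0=\tau_0-\langle a_0,v_0\rangle\ge0$, it can be rewritten as
$$\langle a+v_0,v+a_0\rangle+\varepsilon\ge\varepsilon_0+\|a_0+v_0\|^2,\quad\forall(a,v,\varepsilon)\in M .$$
Therefore $(-v_0,-a_0,0)$ is compatible with all of $M$, and so belongs to $M$. Inserting it in the last inequality gives $\varepsilon_0=0$ and $a_0=-v_0$. Thus $(-v_0,v_0,0)\in M$, as required. Inequality (2.3) is the compatibility of two triples from (b). $\square$

## 3 The extragradient step as an SGH mapping

We first record the basic estimate for one step. It is the bifunction form of the observation in [12], and the computation is the standard one from [16].

**Lemma 3.** *Assume $(B_1)$, $(B_3)$ and $(B_4)$. Let $x\in C$, and let $y$ and $z=Ex$ be given by (1.1). Then*
$$\varepsilon:=(1-\rho L_2)\big(\sigma^2\|x-y\|^2-\|y-z\|^2\big)\ge0$$
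*and*
$$\rho f(y,w)\ge\langle x-z,w-y\rangle-\varepsilon,\quad\forall w\in C.\tag{3.1}$$
*Moreover, $Fix(E)=Sol(C,f)$.*

**Proof.** The optimality conditions for (1.1) state that, for all $w\in C$,
$$\rho[f(x,w)-f(x,y)]\ge\langle x-y,w-y\rangle,\qquad \rho[f(y,w)-f(y,z)]\ge\langle x-z,w-z\rangle .$$
The first one with $w=z$, together with $(B_3)$, gives
$$\rho f(y,z)\ge\langle x-y,z-y\rangle-\rho L_1\|x-y\|^2-\rho L_2\|y-z\|^2 .$$
Add the second one and use the identity
$$\langle x-z,w-z\rangle+\langle x-y,z-y\rangle=\langle x-z,w-y\rangle+\|y-z\|^2 .$$
This proves (3.1), and the choice $w=y$ shows that $\varepsilon\ge0$.

If $z=x$, then $\varepsilon\ge0$ and $\sigma<1$ force $y=x$, so $x\in Sol(C,f)$ by (3.1). Conversely, a solution $x$ minimizes both programs in (1.1). $\square$

**Theorem 1.** *Suppose that $(B_1)$–$(B_4)$ hold, $t\in(0,1]$ and $\sigma\le\sigma_t$. Then $E_t$ is an SGH self-mapping of $C$ with $Fix(E_t)=Sol(C,f)$. If $\sigma\le\sqrt2-1$, then $E$ satisfies (1.5).*

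**Proof.** Put $s=\sigma_t$. For $x\in C$, let
$$p=x-y,\qquad u=x-Ex,\qquad e=(1-s^2)p-u .$$
Primes denote the same quantities for $x'\in C$. Expanding $\|e\|^2$ gives
$$s^2\|u\|^2-\|e\|^2=(1-s^2)\big(s^2\|p\|^2-\|u-p\|^2\big).$$
This number is nonnegative by Lemma 3, since $u-p=y-Ex$ and $\sigma\le s$. As $1-\rho L_2<1<1/(\sqrt2\,s)$, we obtain
$$(1-s^2)\,\varepsilon\le\frac{s^2\|u\|^2-\|e\|^2}{\sqrt2\,s}.\tag{3.2}$$

Apply (3.1) at $x$ with $w=y'$ and at $x'$ with $w=y$. Adding the two inequalities and using $(B_2)$ yields
$$\langle y-y',u-u'\rangle\ge-\varepsilon-\varepsilon'.$$
Since $x=y+p$ and $(1-s^2)p=u+e$, this inequality and (3.2) give
$$
\begin{aligned}
(1-s^2)\langle x-x',u-u'\rangle\ge{}&\|u-u'\|^2+\langle e-e',u-u'\rangle\\
&+\frac{\|e\|^2+\|e'\|^2}{\sqrt2\,s}-\frac{s}{\sqrt2}\big(\|u\|^2+\|u'\|^2\big).
\end{aligned}
$$
For every $h\in\mathbb H$ we have
$$\frac{\|h\|^2}{\sqrt2\,s}+\langle h,u-u'\rangle\ge-\frac{s}{2\sqrt2}\|u-u'\|^2 .$$
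Taking $h=e$ and $h=-e'$, we arrive at
$$(1-s^2)\langle x-x',u-u'\rangle\ge\Big(1-\frac s{\sqrt2}\Big)\|u-u'\|^2-\frac s{\sqrt2}\big(\|u\|^2+\|u'\|^2\big).$$
Hence $E_t$ is of type $(r,\theta)$, where
$$r=\frac{\sqrt2-s}{\sqrt2\,t(1-s^2)},\qquad\theta=\frac{s}{\sqrt2-s},\qquad 2r(1-\theta)=\frac{2(1-\sqrt2\,s)}{t(1-s^2)}=1 .$$
By Lemma 1(b), $E_t$ is an SGH mapping. Its fixed points are given by Lemma 3.

For $t=1$ we have $2r=1+1/\sqrt2$. The parameters in Lemma 1(b) are then $\frac1{\sqrt2}(\sqrt2+1,\,-1,\,1-\sqrt2,\,0)$, which gives (1.5). $\square$

**Corollary 1.** *Let $F:C\to\mathbb H$ be monotone and $L$-Lipschitz, and let $Ex=P_C\big(x-\rho F(P_C(x-\rho Fx))\big)$, where $P_C$ is the metric projection. If $0<\rho L\le\sigma_t$, then $E_t$ is an SGH mapping. If $0<\rho L\le\sqrt2-1$, then (1.5) holds.*

**Proof.** The bifunction $f(x,w)=\langle Fx,w-x\rangle$ satisfies
$$f(x,z)-f(x,y)-f(y,z)=\langle Fx-Fy,z-y\rangle\le L\|x-y\|\,\|y-z\|.\tag{3.3}$$
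So $(B_3)$ holds with $L_1=\rho L^2/2$ and $L_2=1/(2\rho)$. For these constants $\sigma=\rho L$, and Theorem 1 applies. $\square$

**Remark 1.** (i) Under the assumptions of Theorem 1, the problem considered in [6] is a common fixed point problem for two SGH mappings. Neither continuity of $f$ nor existence of a solution is needed for the theorem.

(ii) Pseudomonotonicity cannot replace $(B_2)$, for any step size. Let $C=[0,\infty)$ and $Fx=L\exp(-x)$. This operator is positive, hence pseudomonotone, and it is $L$-Lipschitz. The displacement $u(x)=x-E_tx$ satisfies $u(1)>0$ and $u(x)\to0$ as $x\to\infty$. With $x'=1$, the left side of (2.2) tends to $-\infty$, while the right side stays bounded.

## 4 Sharpness of the step size

By Lemma 1(c), a single pair of points can exclude all parameters at once. We place two mirror images of the worst planar configuration in distant parallel planes and join them by a monotone bifunction. Along the way the sense of rotation is reversed on a logarithmic scale, a device reminiscent of the spiral in John's work on rotation and strain [8].

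**Theorem 2.** *Let $t\in(0,1]$.*

*(a) Suppose that $0<L_1\le L_2$, $(B_4)$ holds and $\sigma>\sigma_t$. Then there are a compact convex set $C\subset\mathbb R^3$ and a continuous bifunction $f$ satisfying $(B_1)$–$(B_3)$ with these constants such that $E_t$ is not an SGH mapping.*

*(b) If $\rho,L>0$ and $\rho L>\sigma_t$, then there are a compact convex set $C\subset\mathbb R^3$ and a smooth monotone $L$-Lipschitz operator $F$ on $C$ for which $E_t$ is not an SGH mapping.*

**Proof.** By scaling $f$, we may assume $\rho=1$. In case (b), decrease $L$ if necessary so that $\sigma_t<L<1$. Then put $L_1=L^2/2$ and $L_2=1/2$, so that $\sigma=L$. One construction will cover both cases.

*Step 1. Choice of constants.* Let $\Lambda=\sigma^2/(1+\sigma^2)<\frac12$. Since $L_1=\sigma^2(1-L_2)\le L_2$, we have $\Lambda\le L_2\le\frac12$. Hence there is $\omega\in[0,1]$ such that
$$L_1=(1-\omega)\Lambda+\frac{\omega\sigma^2}2,\qquad L_2=(1-\omega)\Lambda+\frac\omega2.\tag{4.1}$$
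In case (b), $\omega=1$.

Fix $\sigma_t<s<s'<\sigma$ and put $\lambda=s^2/(1+s^2)<\Lambda$. Choose $\varphi\in(\pi/4,\pi/2)$ with
$$(1+s^2)\sin\varphi<2s,\qquad 4\sin\varphi\,(\sin\varphi-s)<t(1-s^2).\tag{4.2}$$
This is possible because both inequalities hold at $\varphi=\pi/4$, the first since $s>\sqrt2-1$ and the second by (2.1).

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle\xi,\eta\rangle=\operatorname{Re}(\xi\bar\eta)$, and set
$$u=\cos\varphi+i\sin\varphi,\qquad p=\frac{u-is}{1-s^2},\qquad q=p-u=\frac{s(su-i)}{1-s^2}.$$
Since $|su-i|=|u-is|$, we have $|q|=s|p|$. Furthermore,
$$\frac qp=\frac{s\,\big[2s-(1+s^2)\sin\varphi-i(1-s^2)\cos\varphi\big]}{|u-is|^2}$$
has positive real part and negative imaginary part. So there are $\mu>0$ and $a_0\in(0,1)$ such that, with $a_1=1/a_0$,
$$q=\mu(1+i\ln a_0)\,p,\qquad\bar q=\mu(1+i\ln a_1)\,\bar p.\tag{4.3}$$
The compact interval $J=\{a>0:\mu|1+i\ln a|\le s'\}$ contains $a_0$ and $a_1$ in its interior. Let $B=\{\xi\in\mathbb C:|\xi|\le2|p|\}$.

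*Step 2. A planar bifunction.* Put $n=|q|$, so that $\lambda|p|^2=(1-\lambda)n^2$. Define
$$\psi(\eta)=\lambda|\eta|^2+(1-2\lambda)\,n\max\{|\eta|-n,0\},\qquad \ell(\eta)=n|\eta|-\lambda|p|^2,$$
$$\chi(\xi,\eta)=\max\big\{\psi(\eta)-\lambda|\eta-\xi|^2,\ \ \ell(\eta)-\lambda(|\xi|-|p|)^2\big\}-\psi(\xi).$$
Then $\chi$ is continuous, and both entries of the maximum are convex in $\eta$. Because $\psi(\eta)-\ell(\eta)\ge\lambda(|\eta|-n)^2\ge0$, we have
$$\psi(\eta)-\psi(\xi)-\lambda|\eta-\xi|^2\le\chi(\xi,\eta)\le\psi(\eta)-\psi(\xi).$$
Consequently $\chi$ vanishes on the diagonal, is monotone, and satisfies $(B_3)$ with both constants equal to $\lambda$.

If $|\xi|=|p|$, both entries of the maximum equal $-\lambda|p|^2$ at $\eta=0$. Hence $\chi(\xi,\eta)\ge\chi(\xi,0)+n|\eta|$. Also $\chi(0,\cdot)\ge0$, and for $|\eta|=n$ we have $\chi(0,\eta)=\max\{0,(2\lambda-1)n^2\}=0$. Writing $\partial_2$ for the subdifferential in the second variable, we conclude that
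$$q\in\partial_2\chi(p,0),\quad 0\in\partial_2\chi(0,q),\quad \bar q\in\partial_2\chi(\bar p,0),\quad 0\in\partial_2\chi(0,\bar q).\tag{4.4}$$

*Step 3. The bifunction in $\mathbb R^3$.* Let $d=(\bar u-u)/(a_1-a_0)$. Define $G=(G_1,G_2):B\times J\to\mathbb C\times\mathbb R$ by
$$G_1(\xi,a)=u+(a-a_0)d+\omega\mu(1+i\ln a)\xi,\qquad G_2(\xi,a)=-\langle d,\xi\rangle-\frac{\omega\mu|\xi|^2}{2a}.$$
In the quadratic form of the derivative, the terms containing $d$ cancel, and
$$
\begin{aligned}
\big\langle G'(\xi,a)(\eta,b),(\eta,b)\big\rangle
&=\omega\mu\Big[|\eta|^2+\frac ba\langle(i-1)\xi,\eta\rangle+\frac{b^2}{2a^2}|\xi|^2\Big]\\
&=\omega\mu\Big|\eta+\frac b{2a}(i-1)\xi\Big|^2\ge0 .
\end{aligned}
$$
So $G$ is monotone. For $N\ge1$, put
$$C=B\times NJ,\qquad F(\xi,Na)=\big(G_1(\xi,a),\ N^{-1}G_2(\xi,a)\big).$$
The factors $N$ and $N^{-1}$ cancel in $\langle Fx-Fx',x-x'\rangle$, so $F$ is monotone too.

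Uniformly on $C$, the derivative of $F$ differs by $O(1/N)$ from the linear map $(\eta,b)\mapsto(\omega\mu(1+i\ln a)\eta,0)$, whose norm is at most $\omega s'$. The constant
$$K=\omega\sigma+2(1-\omega)(\Lambda-\lambda)$$
is strictly larger than $\omega s'$. Therefore $F$ is $K$-Lipschitz for all large $N$.

For $x=(\xi,h)$ and $w=(\eta,h')$ in $C$, let
$$f(x,w)=(1-\omega)\chi(\xi,\eta)+\langle Fx,w-x\rangle .$$
This bifunction is continuous and satisfies $(B_1)$ and $(B_2)$. With $P=\|x-y\|$ and $Q=\|y-z\|$, we get from (3.3) and (4.1) that
$$
\begin{aligned}
f(x,z)-f(x,y)-f(y,z)&\le(1-\omega)\lambda(P^2+Q^2)+KPQ\\
&\le(1-\omega)\Lambda(P^2+Q^2)+\frac\omega2(\sigma^2P^2+Q^2)=L_1P^2+L_2Q^2 .
\end{aligned}
$$
Thus $(B_3)$ holds. In case (b) we have $K=L$ and $f(x,w)=\langle Fx,w-x\rangle$.

*Step 4. Two extragradient steps.* Take $x=(p,Na_0)$ and $x'=(\bar p,Na_1)$. Each program in (1.1) splits into one over $B$ and one over $NJ$.

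By (4.3), $G_1(p,a_0)=u+\omega q$. The planar part of the first program at $x$ is therefore to minimize
$$(1-\omega)\chi(p,\eta)+\langle u+\omega q,\eta\rangle+\tfrac12|\eta-p|^2 .$$
By (4.4), the vector $(1-\omega)q+u+\omega q-p=0$ is a subgradient of this function at $\eta=0$. For large $N$ it follows that $y=(0,N\hat a)$, where $\hat a=a_0-N^{-2}G_2(p,a_0)\in J$.

Now $Fy=(u+(\hat a-a_0)d,\,0)$. Hence $Ex=(q_N,Na_0)$, where $q_N$ minimizes
$$(1-\omega)\chi(0,\eta)+\tfrac12\big|\eta-q+(\hat a-a_0)d\big|^2$$
over $B$. The proximal mapping of $(1-\omega)\chi(0,\cdot)$ on $B$ is nonexpansive, and it fixes $q$ by (4.4). So $|q_N-q|\le|\hat a-a_0|\,|d|\to0$ as $N\to\infty$.

The same argument applies at $x'$, with $\bar u,\bar p,\bar q,a_1$ in place of $u,p,q,a_0$. We obtain
$$x-Ex=(u_N,0),\qquad x'-Ex'=(u_N',0),\qquad u_N\to u,\quad u_N'\to\bar u .$$
Since $\langle u,\bar u\rangle=\cos2\varphi<0$, we have $\langle u_N,u_N'\rangle<0$ for large $N$. If $E_t$ were an SGH mapping, Lemma 1(c) would give
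$$\langle p-\bar p,u_N-u_N'\rangle\ge\frac t2\big(|u_N|^2+|u_N'|^2\big).$$
The right side tends to $t$. The left side tends to $4\sin\varphi\,(\sin\varphi-s)/(1-s^2)$, which is less than $t$ by (4.2). So $E_t$ is not an SGH mapping once $N$ is large. $\square$

**Remark 2.** (i) If $L_1=L_2=L/2$ and $t=1$, the exact condition is $\rho L\le1-1/\sqrt2$. An $L$-Lipschitz variational inequality has these constants, yet it allows $\rho L\le\sqrt2-1$. General bifunctions thus require a strictly smaller step.

(ii) For $L_1>L_2$, Theorem 1 remains valid, but we do not claim that its condition is necessary.

## 5 SGH mappings as inexact resolvents

By Lemma 1, the SGH mappings are exactly the mappings of some type $(r,\theta)$ with $2r(1-\theta)\ge1$. We now describe each type in terms of the regularized problem (1.4).

**Theorem 3.** *Let $T:D\to\mathbb H$, $r>0$ and $\theta\in[0,1)$. The following are equivalent.*

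*(a) $T$ is of type $(r,\theta)$.*

*(b) For every $c\in(0,r)$ there is a continuous $g:\mathbb H\times\mathbb H\to\mathbb R$, vanishing on the diagonal and satisfying $(B_1)$–$(B_3)$, such that for each $x\in D$ the point $y=(1-c)x+cTx$ satisfies*
$$g(y,w)+\frac1c\langle w-y,y-x\rangle\ge-r\theta\|x-Tx\|^2,\quad\forall w\in\mathbb H.\tag{5.1}$$

*In (b), one can take $g$ concave in its first variable and $L_1=L_2=1/(r-c)$. If $c>r\theta$, then $Fix(T)=D\cap Sol(\mathbb H,g)$.*

**Proof.** With $u=x-Tx$, inequality (5.1) reads
$$g(y,w)\ge\langle u,w-y\rangle-r\theta\|u\|^2.\tag{5.2}$$
Assume (b). Add (5.2) for $(x,w)=(x,y')$ to (5.2) for $(x,w)=(x',y)$. By monotonicity,
$$\langle x-x',u-u'\rangle\ge c\|u-u'\|^2-r\theta(\|u\|^2+\|u'\|^2).$$
Letting $c\to r$ gives (a).

Assume (a). Inequality (2.2) says precisely that the triples
$$\big(x-ru,\ u,\ r\theta\|u\|^2\big),\qquad x\in D,\tag{5.3}$$
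form a compatible set. Let $M$ be given by Lemma 2, put $m=r-c$ and $A=A_m$, and define
$$g(y,w)=\sup\big\{\langle v,w-y\rangle-\varepsilon:\ (y-mv,v,\varepsilon)\in M\big\}.$$
Each triple in this supremum is compatible with $(y-mAy,Ay,0)$, which means $\varepsilon\ge m\|v-Ay\|^2$. Hence
$$\langle Ay,w-y\rangle\le g(y,w)\le\langle Ay,w-y\rangle+\frac{\|w-y\|^2}{4m}.\tag{5.4}$$
So $g$ is finite and vanishes on the diagonal. It is convex in $w$, being a supremum of affine functions. It is concave in $y$, because $\widehat M$ is convex and
$$g(y,w)=\sup\big\{\langle v,w\rangle-\tau-m\|v\|^2:\ (a,v,\tau)\in\widehat M,\ a+mv=y\big\}.$$
By (2.3), $A$ is $1/m$-Lipschitz, so (5.4) shows that $g$ is bounded on bounded sets. A concave-convex function with this property is Lipschitz on bounded sets, hence continuous.

If $(y-mv,v,\varepsilon)$ and $(w-mv',v',\varepsilon')$ belong to $M$, their compatibility gives
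$$\langle v,w-y\rangle-\varepsilon+\langle v',y-w\rangle-\varepsilon'\le-m\|v-v'\|^2\le0 .$$
Thus $g$ is monotone. From (5.4) we also get
$$
\begin{aligned}
g(x,z)-g(x,y)-g(y,z)&\le\langle Ax-Ay,z-y\rangle+\frac{\|z-x\|^2}{4m}\\
&\le\frac1m\big(\|x-y\|^2+\|y-z\|^2\big),
\end{aligned}
$$
which is $(B_3)$. For $x\in D$ and $y=x-cu$ we have $y-mu=x-ru$. So the triple (5.3) occurs in the definition of $g(y,w)$, and (5.2) follows.

Finally, if $Tx=x$, then (5.2) shows that $x\in Sol(\mathbb H,g)$. If $x\in D\cap Sol(\mathbb H,g)$, then (5.2) with $w=x$ gives
$$(c-r\theta)\|u\|^2\le g(y,x)\le-g(x,y)\le0.$$
Hence $u=0$ when $c>r\theta$. $\square$

The same set $M$ provides a nonexpansive mapping close to $T$. For $(r,\theta)=(\frac12,0)$, part (b) below is the Kirszbraun–Valentine theorem, which was derived from convex representations of monotone operators in [4, 17].

**Theorem 4.** *Let $r>0$ and $\theta\in[0,1)$ satisfy $2r(1-\theta)\ge1$, and let $T:D\to\mathbb H$ be of type $(r,\theta)$.*

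*(a) There is a nonexpansive $S:\mathbb H\to\mathbb H$ such that*
$$\|Sx-Tx\|\le\sqrt\theta\,\|x-Tx\|,\quad\forall x\in D.\tag{5.5}$$
*In particular, $Fix(T)=D\cap Fix(S)$.*

*(b) $S$ can be chosen so that the mapping equal to $T$ on $D$ and to $S$ on $\mathbb H\setminus D$ is of type $(r,\theta)$.*

*(c) For each such pair $(r,\theta)$, there is a mapping $T:\ell^2\to\ell^2$ of type $(r,\theta)$, with a fixed point, for which no continuous $S$ satisfies (5.5) with a constant smaller than $\sqrt\theta$.*

**Proof.** Apply Lemma 2 to the triples (5.3) and put $S=I-A_r$. Since $r\ge\frac12$, inequality (2.3) shows that $S$ is nonexpansive. The compatibility of (5.3) with $(x'-rA_rx',A_rx',0)$ reads
$$\langle x-x',u-A_rx'\rangle\ge r\big(\|u-A_rx'\|^2-\theta\|u\|^2\big),\quad\forall x\in D,\ x'\in\mathbb H.\tag{5.6}$$
Taking $x'=x$ gives (5.5). It follows that, on $D$,
$$(1-\sqrt\theta)\|x-Tx\|\le\|x-Sx\|\le(1+\sqrt\theta)\|x-Tx\|,\tag{5.7}$$
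and (a) is proved. For (b), use (2.2), (5.6) or (2.3), according as two, one or none of the points lie in $D$.

For (c), let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and consider the unit vectors
$$u_j=\sqrt{1-\theta}\,e_0+\sqrt\theta\,e_j,\qquad j\ge1.$$
Let $j(k)$, $k\ge1$, take each positive integer value infinitely often. Put
$$x^k=e_0/k,\qquad Tx^k=x^k-u_{j(k)},\qquad x^*=-re_0,\qquad Tx^*=x^*.$$
For a pair $x^k,x^l$, the left side of (2.2) is zero. The right side is nonpositive, because $\|u_j-u_{j'}\|^2\le2\theta$. For a pair $x^k,x^*$, the left side is at least $r\sqrt{1-\theta}$ and the right side is $r(1-\theta)$. So $T$ is of type $(r,\theta)$, and (b) extends it to $\ell^2$.

Suppose that $S$ is continuous and $\|Sx-Tx\|\le\kappa\|x-Tx\|$ for all $x$. Letting $k\to\infty$ along $j(k)=j$ gives $\|S(0)+u_j\|\le\kappa$. Hence $\langle S(0),e_j\rangle+\sqrt\theta\le\kappa$ for all $j\ge1$. Letting $j\to\infty$, we obtain $\kappa\ge\sqrt\theta$. $\square$

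**Remark 3.** The best constant in (5.5) is $1/\sqrt2$ for nonspreading mappings and $1/\sqrt3$ for hybrid mappings. If $D=C$ and $T(C)\subset C$, then $P_CS$ is a nonexpansive self-mapping of $C$ that still satisfies (5.5) and (5.7). The fixed point theorem on bounded $C$ and the demiclosedness of $I-T$ at $0$ therefore follow directly from their nonexpansive versions.

Inequality (5.6) also compares the orbits of $T$ and $S$ when there is no fixed point. Recall two facts. For nonexpansive $S:\mathbb H\to\mathbb H$, there is $v\in\mathbb H$ such that $S^kx/k\to-v$ strongly for every $x$ (Pazy [15]). If $S$ is averaged, then also $S^kx-S^{k+1}x\to v$ strongly (Baillon, Bruck and Reich [3]).

**Corollary 2.** *If $T:D\to D$ is an SGH mapping, then $T^kx/k$ converges strongly to a vector that does not depend on $x\in D$.*

**Proof.** We may assume $T\ne I$. Increase $\theta$ in Lemma 1(a) until $2r(1-\theta)=1$, and put $b=2r\theta=2r-1$. Let $S=I-A_r$ as above. If $b=0$, then $T=S$ on $D$, and Pazy's theorem applies.

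If $b>0$, then $S$ is averaged by (2.3), so $v^k=A_rS^kx$ converges. Put $d^k=T^kx-S^kx$ and $u^k=T^kx-T^{k+1}x$. Then $d^{k+1}=d^k-(u^k-v^k)$, and (5.6) gives
$$2\langle d^k,u^k-v^k\rangle\ge(1+b)\|u^k-v^k\|^2-b\|u^k\|^2 .$$
This is equivalent to
$$\|d^{k+1}+bv^k\|^2\le\|d^k+bv^k\|^2+b\|v^k\|^2 .$$
With $R=\sup_k\|v^k\|$, induction yields
$$\|d^k+bv^k\|\le R\sqrt{b^2+bk}+b\sum_{j<k}\|v^{j+1}-v^j\|=o(k).$$
Hence $T^kx/k$ has the same limit as $S^kx/k$. $\square$

**Conclusion.** For monotone problems, the extragradient step is a symmetric generalized hybrid mapping up to an explicit step size. The bound is exact for variational inequalities and for bifunctions with $L_1\le L_2$, under every underrelaxation. The exact bound for $L_1>L_2$ is left open. In the other direction, every SGH mapping is a relaxed inexact resolvent of a monotone equilibrium problem and lies within a sharp relative distance of a nonexpansive mapping.
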